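# A SHORT EXISTENCE PROOF FOR OPTIMAL BARRIERS IN THE STATIONARY QUANTUM DRIFT-DIFFUSION MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unterreiter and Volkwein proved that optimal barriers exist for a current tracking problem governed by the stationary quantum drift diffusion (QDD) model. A short, self-contained proof is given here in their setting. The device is a cuboid of dimension at most three with two opposite contacts. The data are bounded, the contact density is uniformly positive, and a compact set parametrizes uniformly bounded barriers continuously. Four applications of the weak maximum principle give explicit bounds for the density. The feasible set is then parametrized by the fixed points of a compact map built from linear equations, so the cost attains its minimum.

**Key words.** Quantum drift diffusion model, optimal control, maximum principle, fixed point.

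**Subject classifications.** 35J57, 35B50, 49J20.

## 1. Introduction

The current through a quantum diode depends on the heights and widths of the energy barriers inside the device. One may therefore ask which barriers bring the current closest to a prescribed value. Unterreiter and Volkwein [11] posed this as an optimal control problem for the stationary QDD model, which goes back to [1]. For related design problems in the classical drift diffusion model see [3, 5].

The main theorem of [11], Theorem 3.6, asserts that a global optimal solution exists. Most of the work lies in [11, Theorem 2.4], which provides states and an a-priori bound for them. There the quasi-Fermi potential is frozen and the density is found by minimizing a nonlocal energy, following [2, 9]. Boundedness, positivity and continuous dependence of the minimizer are imported from [2]. Energy estimates and an elliptic $L^3$–$L^\infty$ estimate then lead to pointwise bounds, and Schauder's theorem gives a state. A separate weak convergence argument produces the optimal control. The later paper [10], where the doping profile is the control, quotes the theory of the state system and follows the same minimizing sequence argument.

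In this note we prove the main theorem, together with the existence and boundedness of states, by freezing the density instead. All three equations become linear. The signs in the system give, in this order, a lower bound for the electrostatic potential, an upper bound for the density, an upper bound for the potential and a positive lower bound for the density. This one computation bounds every state and also removes the cut-off in our fixed point map. Continuity and compactness of the map then yield both a state and an optimal control. The energy functional, the results of [2], the elliptic $L^3$–$L^\infty$ estimate and the second passage to the limit are no longer needed. No smallness of the data is assumed.

The individual techniques are known. Decoupling combined with maximum principles and Schauder's theorem is classical for drift diffusion equations; see [7]. Closest in method is Jüngel's analysis [6] of a quantum Euler–Poisson system by truncation, successive $L^\infty$ estimates and a fixed point argument. The elimination of both potentials in favour of the density appears in [10], and a numerically motivated solution map for the QDD model is studied in [8]. Our contribution is an arrangement of these ideas that needs only basic facts on $H^1$ and the theorems of Lax–Milgram, Rellich and Schauder. We do not revisit the optimality conditions of [11, Section 4], which rest on an additional surjectivity hypothesis.

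Section 2 describes the states as fixed points, and Section 3 deduces the existence of optimal controls. The appendix contains the routine estimates and an example.

## 2. The quantum drift diffusion model

We keep the hypotheses of [11] and their labels. The device and its contacts are

$$W=\,]0,L_1[\,\times\dots\times\,]0,L_d[,\qquad L_1,\dots,L_d>0,\quad d\in\{1,2,3\},\tag{A1}$$

$$\Gamma_D=\{0,L_1\}\times[0,L_2]\times\dots\times[0,L_d].\tag{A2}$$

We write $\|\cdot\|_p$ for the norm of $L^p(W)$ and put

$$H_\circ=\{\varphi\in H^1(W):\varphi=0\text{ on }\Gamma_D\},\qquad H_b=H^1(W)\cap L^\infty(W),$$

with $\|\varphi\|_b=\|\varphi\|_{H^1(W)}+\|\varphi\|_\infty$. Integration along $x_1$ gives Poincaré's inequality $\|\varphi\|_2\le L_1\|\nabla\varphi\|_2$ on $H_\circ$. Inequalities between functions hold almost everywhere. An equation $-\nabla\cdot(\sigma\nabla w)=f$ always means

$$\int_W\sigma\nabla w\cdot\nabla\varphi\,d\mathbf x=\int_W f\varphi\,d\mathbf x\qquad\text{for all }\varphi\in H_\circ .$$

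This includes the homogeneous Neumann condition on $\partial W\setminus\Gamma_D$.

**2.1. The model equations.** The unknowns are the quantum quasi-Fermi potential $F$, the square root $\rho$ of the electron density, and the electrostatic potential $V$. In scaled form they satisfy

$$-\nabla\cdot(\rho^2\nabla F)=0,\tag{2.1a}$$

$$-\varepsilon^2\Delta\rho=\rho\,\big(F-V-B-\log(\rho^2)\big),\tag{2.1b}$$

$$-\lambda^2\Delta V=\rho^2-C,\tag{2.1c}$$

$$F-F_D,\ \ \rho-\rho_D,\ \ V-V_D\in H_\circ,\tag{2.1d}$$

where $0\cdot\log 0=0$. For the barrier $B$, the doping profile $C$ and the remaining data we assume

$$B,C\in L^\infty(W),\tag{A3}$$

$$F_D,\rho_D,V_D\in H_b,\tag{A4}$$

$$\operatorname{ess\,inf}_W\rho_D>0,\tag{A5}$$

$$\varepsilon,\lambda>0.\tag{A6}$$

Hypotheses (A1)–(A6) are in force throughout.

DEFINITION 2.1. *An $H^1$ solution is a triple $(F,\rho,V)\in H^1(W)^3$ with $F\in L^\infty(W)$ and $\rho\ge0$ that satisfies* (2.1).

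REMARK 2.2. This is the solution concept of [11]. Since $H^1(W)\subset L^4(W)$, the right-hand sides in (2.1) belong to $L^2(W)$. Neither boundedness of $\rho$ and $V$ nor strict positivity of $\rho$ is assumed.

**2.2. Pointwise bounds.** We introduce the constants

$$Z=\frac{L_1^2}{8\lambda^2},\qquad \kappa=\|V_D\|_\infty+Z\|C\|_\infty+\|\log(\rho_D^2)\|_\infty .$$

The next lemma lists the standard facts on linear equations that we use. They are proved in the appendix.

LEMMA 2.3. *Let $\sigma$ be measurable with $\sigma_0\le\sigma\le\sigma_1$ for positive constants $\sigma_0,\sigma_1$. Let $f\in L^2(W)$ and $g\in H^1(W)$. Then*

$$-\nabla\cdot(\sigma\nabla w)=f,\qquad w-g\in H_\circ,$$

*has exactly one solution $w$, and the following statements hold.*

a) *$\sigma_0\|\nabla(w-g)\|_2\le\sigma_1\|\nabla g\|_2+L_1\|f\|_2$.*

b) *For fixed $g,\sigma_0,\sigma_1$, the solution $w\in H^1(W)$ depends continuously on $(\sigma,f)$ with respect to the norm of $L^2(W)^2$.*

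c) *Let $k\in\mathbb R$. If $g\le k$ in $W$ and $f\le0$ on $\{w>k\}$, then $w\le k$. If $g\ge k$ in $W$ and $f\ge0$ on $\{w<k\}$, then $w\ge k$.*

d) *Let $\sigma=\lambda^2$, $g\in H_b$ and $h\in[0,\infty[$. If $f\le h$, then $w\le\|g\|_\infty+Zh$. If $f\ge-h$, then $w\ge-\|g\|_\infty-Zh$.*

Replacing $\rho$ by a function $r$ in the coefficient and in the right-hand sides of (2.1) gives

$$-\nabla\cdot(r^2\nabla F)=0,\qquad F-F_D\in H_\circ,\tag{2.2a}$$

$$-\varepsilon^2\Delta\rho=r\,\big(F-V-B-\log(r^2)\big),\qquad \rho-\rho_D\in H_\circ,\tag{2.2b}$$

$$-\lambda^2\Delta V=r^2-C,\qquad V-V_D\in H_\circ.\tag{2.2c}$$

For $a\ge0$ we define numbers $0<m_a\le M_a$ and a cut-off $\Pi_a$ by

$$m_a^2=e^{-a-Ze^a},\qquad M_a^2=e^a,\qquad \Pi_a(t)=\min\{M_a,\max\{m_a,t\}\}.$$

The following lemma is the heart of the proof.

LEMMA 2.4. *Let $F\in L^\infty(W)$ and $a\ge\kappa+\|F\|_\infty+\|B\|_\infty$. Suppose that $\rho,V\in H^1(W)$ satisfy* (2.2b) *and* (2.2c), *where either $r=\rho\ge0$ or $r=\Pi_a(\rho)$. Then*

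$$m_a\le\rho\le M_a .$$

*In particular, $r=\rho$ in both cases.*

*Proof.* In both cases $r\ge0$ and the right-hand sides lie in $L^2(W)$. From $|\log(\rho_D^2)|\le\kappa\le a$ we get $m_a\le\rho_D\le M_a$.

*Step 1.* Since $r^2-C\ge-\|C\|_\infty$, Lemma 2.3-d) gives $V\ge-\kappa$.

*Step 2.* On $\{\rho>M_a\}$ we have $r\ge M_a$, and therefore

$$F-V-B-\log(r^2)\le a-\log(M_a^2)=0 .$$

Lemma 2.3-c) gives $\rho\le M_a$. Hence also $r\le M_a$.

*Step 3.* Now $r^2-C\le e^a+\|C\|_\infty$, so Lemma 2.3-d) gives $V\le\kappa+Ze^a$.

*Step 4.* On $\{\rho<m_a\}$ we have $0\le r\le m_a$. At points of this set where $r=0$, the right-hand side of (2.2b) vanishes. At its other points

$$F-V-B-\log(r^2)\ge-a-Ze^a-\log(m_a^2)=0 .$$

Lemma 2.3-c) gives $\rho\ge m_a$. □

**2.3. The states as fixed points.** Fix a number $B_0\ge0$, set

$$a=\kappa+\|F_D\|_\infty+B_0,\tag{2.3}$$

and write $m,M,\Pi$ for $m_a,M_a,\Pi_a$. We equip the sets

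$$K=\{r\in L^2(W):m\le r\le M\},\qquad \mathcal B=\{B\in L^2(W):|B|\le B_0\}$$

with the $L^2$ metric. For $r\in K$ let $F_r$ and $V_r$ solve the linear problems (2.2a) and (2.2c). By Lemma 2.3-c) and d),

$$|F_r|\le\|F_D\|_\infty,\qquad |V_r|\le\kappa+Ze^a.\tag{2.4}$$

For $B\in\mathcal B$ let $\rho_{r,B}$ solve the Poisson problem (2.2b) with the right-hand side

$$f_{r,B}=r\,\big(F_r-V_r-B-\log(r^2)\big).$$

From (2.3), (2.4) and $|\log(r^2)|\le a+Ze^a$ we obtain

$$|f_{r,B}|\le2M(a+Ze^a).\tag{2.5}$$

Our fixed point map is

$$T:K\times\mathcal B\to K,\qquad T(r,B)=\Pi(\rho_{r,B}).$$

LEMMA 2.5.

a) *The functions $F_r,V_r,\rho_{r,B}\in H^1(W)$ depend continuously on $(r,B)\in K\times\mathcal B$. The map $T$ is continuous, and its range lies in a compact set $K_0\subset K$.*

b) *For $B\in\mathcal B$, the $H^1$ solutions of* (2.1) *are exactly the triples $(F_r,r,V_r)$ with $r\in K$ and $T(r,B)=r$. They belong to $(H_b)^3$.*

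c) *For every $B\in\mathcal B$ the map $T(\cdot,B)$ has a fixed point.*

*Proof.* a) The map $r\mapsto r^2$ is continuous from $K$ to $L^2(W)$, so $F_r$ and $V_r$ are continuous by Lemma 2.3-b). By (2.4), the values of $(r,F_r,V_r,B)$ lie in a fixed compact box in $]0,\infty[\,\times\mathbb R^3$. The expression defining $f_{r,B}$ is Lipschitz on this box. Hence $f_{r,B}\in L^2(W)$ depends continuously on $(r,B)$, and by Lemma 2.3-b) so does $\rho_{r,B}\in H^1(W)$.

By (2.5) and Lemma 2.3-a), the functions $\rho_{r,B}$ form a bounded subset of $H^1(W)$. Its closure in $L^2(W)$ is compact by Rellich's theorem. Since $\Pi:L^2(W)\to K$ is Lipschitz, both assertions on $T$ follow.

b) Let $T(r,B)=r$. By (2.3) and (2.4), the second case of Lemma 2.4 applies and gives $\rho_{r,B}=r$. Thus $(F_r,r,V_r)$ is an $H^1$ solution, and its components are bounded.

Conversely, let $(F,\rho,V)$ be an $H^1$ solution. The first case of Lemma 2.4, with $\kappa+\|F\|_\infty+B_0$ in place of $a$, shows that $\rho$ lies between two positive constants. Hence Lemma 2.3-c) applies to (2.1a) and gives $|F|\le\|F_D\|_\infty$. We may now use Lemma 2.4 with the value (2.3), which gives $\rho\in K$. Uniqueness for the linear problems yields $F=F_\rho$, $V=V_\rho$ and $\rho=\rho_{\rho,B}$. Therefore $T(\rho,B)=\Pi(\rho)=\rho$.

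c) By Schauder's theorem [4, Corollary 11.2], a continuous self-map of a non-empty closed convex subset of a Banach space has a fixed point if its range is relatively compact. By a), this applies to $T(\cdot,B)$ on $K\subset L^2(W)$. □

Lemma 2.5 is all that Section 3 requires. The explicit constants also give the growth estimate of [11, Theorem 2.4]. The computation is in the appendix.

THEOREM 2.6. *Under* (A1)–(A6), *system* (2.1) *has an $H^1$ solution, and every $H^1$ solution satisfies*

$$\|F\|_b+\|\rho\|_b+\|V\|_b\le c\,\exp\big(c\,e^{\|B\|_\infty}\big).\tag{2.6}$$

*The constant $c$ depends only on $W,\varepsilon,\lambda$ and on upper bounds for $\|F_D\|_b$, $\|\rho_D\|_b$, $\|V_D\|_b$, $\|C\|_\infty$ and $\|1/\rho_D\|_\infty$.*

REMARK 2.7. The dependence on $\|1/\rho_D\|_\infty$ is not listed in [11, Theorem 2.4], but it cannot be omitted; see Section A.3. It plays no role in the control problem, where $\rho_D$ is fixed.

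**2.4. The current.** With $q$ denoting the elementary charge, the current is defined as in [11, (2.8), (2.9)] by

$$I(F,\rho)=-\frac q{L_1}\int_W\rho^2\,\frac{\partial F}{\partial x_1}\,d\mathbf x .$$

## 3. The optimal control problem

The barrier now depends on a control $u$. We assume:

$$\begin{cases}U_{\rm ad}\subset\mathbb R^\ell\text{ is non-empty and compact,}\\ u\mapsto B(\cdot\,;u)\text{ is continuous from }U_{\rm ad}\text{ to }L^2(W),\\ B_0:=\sup_{u\in U_{\rm ad}}\|B(\cdot\,;u)\|_\infty<\infty.\end{cases}\tag{A7}$$

In [11] the function $B$ is required to be bounded on $W\times U_{\rm ad}$ and of class $C^{(2,1)}$ in $u$ for each $\mathbf x$. By dominated convergence, that hypothesis implies ours.

EXAMPLE 3.1. Let $\chi_S$ denote the indicator function of $S$. The rectangular barriers

$$B(\mathbf x;u)=\sum_{j=1}^N\alpha_j\,\chi_{[\theta_j,\theta_j+\xi_j]}(x_1)$$

satisfy (A7) whenever the heights, positions and widths $u=(\alpha,\theta,\xi)$ range over a non-empty compact set with $\xi_j\ge0$. No mollification is needed. ◇

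Given a target current $I_d\in\mathbb R$ and weights $\beta_i>0$, the cost is

$$J(F,\rho,u)=\frac12\,|I(F,\rho)-I_d|^2+\sum_{i=1}^\ell\frac{\beta_i}2\,|u_i|^2 .$$

We call $(F,\rho,V,u)\in(H_b)^3\times U_{\rm ad}$ *feasible* if $(F,\rho,V)$ is an $H^1$ solution of (2.1) with $B=B(\cdot\,;u)$. As in [11, Section 3], the states are thus $H^1$ solutions, so that $\rho\ge0$, and one control may have several states. The problem is

$$\min J(F,\rho,u)\quad\text{over all feasible }(F,\rho,V,u).\tag{P}$$

THEOREM 3.2. *Under* (A1)–(A7), *problem* (P) *has a global optimal solution $(F^*,\rho^*,V^*,u^*)\in(H_b)^3\times U_{\rm ad}$.*

*Proof.* Take $B_0$ from (A7) and consider

$$\Sigma=\big\{(r,u)\in K\times U_{\rm ad}:\ T(r,B(\cdot\,;u))=r\big\}.$$

This set is non-empty by Lemma 2.5-c). By Lemma 2.5-a) and (A7) it is a closed subset of $K_0\times U_{\rm ad}$, hence compact. By Lemma 2.5-b), the feasible points are exactly the quadruples $(F_r,r,V_r,u)$ with $(r,u)\in\Sigma$.

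Up to a constant factor, $I(F_r,r)$ is the $L^2$ inner product of $r^2$ and $\partial F_r/\partial x_1$. Both depend continuously on $r\in K$ in the $L^2$ norm. Thus $(r,u)\mapsto J(F_r,r,u)$ is continuous and attains its minimum on $\Sigma$. □

REMARK 3.3. On $\Sigma$ we have $r=\rho_{r,B(\cdot;u)}$. By Lemma 2.5-a), the feasible set is therefore a continuous image of $\Sigma$ in $H^1(W)^3\times\mathbb R^\ell$, and so it is compact in the norm topology. Consequently Theorem 3.2 holds for every real-valued cost that is lower semicontinuous on the feasible set in this topology.

## Appendix A.

**A.1. Proof of Lemma 2.3.** Existence and uniqueness follow from Poincaré's inequality and the Lax–Milgram theorem, applied to $w-g\in H_\circ$.

a) Test with $w-g$, and use the Cauchy–Schwarz and Poincaré inequalities.

b) Let $(\sigma^n,f^n)\to(\sigma,f)$ in $L^2(W)^2$ with $\sigma_0\le\sigma^n\le\sigma_1$, and let $w^n$ be the corresponding solutions. Subtracting the two equations and testing with $w^n-w\in H_\circ$ gives

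$$\sigma_0\|\nabla(w^n-w)\|_2\le\|(\sigma^n-\sigma)\nabla w\|_2+L_1\|f^n-f\|_2 .$$

Every subsequence of $(\sigma^n)$ has a further subsequence that converges to $\sigma$ almost everywhere. Moreover, $|(\sigma^n-\sigma)\nabla w|\le\sigma_1|\nabla w|$. By dominated convergence the right-hand side tends to zero, and Poincaré's inequality gives $w^n\to w$ in $H^1(W)$.

c) Since $g\le k$, the function $\varphi=\max\{w-k,0\}$ belongs to $H_\circ$. Testing with it yields

$$\sigma_0\|\nabla\varphi\|_2^2\le\int_{\{w>k\}}f\varphi\,d\mathbf x\le0 .$$

Hence $\varphi=0$. For the second assertion, apply the first to $-w$.

d) The function $z(\mathbf x)=x_1(L_1-x_1)/(2\lambda^2)$ belongs to $H_\circ$ and satisfies $0\le z\le Z$. Integration by parts in $x_1$ shows that $-\lambda^2\Delta z=1$ in our weak sense. If $f\le h$, then $w-hz$ solves the problem with datum $g$ and right-hand side $f-h\le0$. By c), $w-hz\le\|g\|_\infty$, so $w\le\|g\|_\infty+Zh$. For the second assertion, apply the first to $-w$. □

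**A.2. Proof of Theorem 2.6.** Take $B_0=\|B\|_\infty$ in (2.3). By Lemma 2.5, solutions exist and each has the form $(F_r,r,V_r)$ with $r=\rho_{r,B}\in K$. Put $E=\exp(a+Ze^a)\ge1$. Then $m^{-2}=E$, and the numbers $M$, $M^2$ and $a+Ze^a$ are at most $E$. From $r\in K$ and (2.4) we obtain

$$\|F\|_\infty\le\|F_D\|_\infty,\qquad\|\rho\|_\infty\le E,\qquad\|V\|_\infty\le E .$$

With $c_0=L_1\operatorname{meas}(W)^{1/2}$, Lemma 2.3-a) and (2.5) give

$$\begin{aligned}
\|\nabla(F-F_D)\|_2&\le E^2\|\nabla F_D\|_2,\\
\|\nabla(\rho-\rho_D)\|_2&\le\|\nabla\rho_D\|_2+2c_0\varepsilon^{-2}E^2,\\
\|\nabla(V-V_D)\|_2&\le\|\nabla V_D\|_2+c_0\lambda^{-2}\big(E+\|C\|_\infty\big).
\end{aligned}$$

The left-hand side of (2.6) is therefore at most a constant times $E^2$. Finally,

$$E^2\le\exp\big(2(1+Z)e^a\big)=\exp\big(2(1+Z)\,e^{\kappa+\|F_D\|_\infty}\,e^{\|B\|_\infty}\big).$$

This proves (2.6) with the stated dependence of $c$. □

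**A.3. An example for Remark 2.7.** Let $W=\,]0,1[$, $\varepsilon=\lambda=1$ and $0<\delta\le1$. With $t=x+\delta$ put

$$\gamma=1+\tfrac13t^2\log t\in[\tfrac12,2],\qquad\rho=t\gamma,\qquad F(x)=\frac{\int_0^x\rho^{-2}\,dy}{\int_0^1\rho^{-2}\,dy},\qquad V=0 .$$

This is an $H^1$ solution for the data

$$F_D(x)=x,\qquad\rho_D=\rho,\qquad V_D=0,\qquad C=\rho^2,\qquad B=F+\frac{\rho''}{\rho}-\log(\rho^2).$$

We have $0\le F\le1$, $\rho'=1+t^2\log t+t^2/3$ and

$$\frac{\rho''}\rho-\log(\rho^2)=\frac{5-2t^2(\log t)^2}{3\gamma}-2\log\gamma .$$

Hence $\|F_D\|_b$, $\|\rho_D\|_b$, $\|V_D\|_b$, $\|C\|_\infty$ and $\|B\|_\infty$ stay bounded as $\delta\to0$. On the other hand, $t/2\le\rho\le2t$ shows that

$$\|F'\|_2^2=\frac{\int_0^1\rho^{-4}\,dx}{\big(\int_0^1\rho^{-2}\,dx\big)^2}$$

is of exact order $\delta^{-3}/\delta^{-2}=\delta^{-1}$. Bounds for those five norms alone therefore do not control $\|F\|_b$.
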